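\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\ph}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\ME}{\textsc{BoundedME}}
\newcommand{\PP}{\mathbb{P}}

\title{A Short Proof and a Correction of the Bandit Guarantee\\ for Maximum Inner Product Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \ME{} algorithm of Liu, Wu and Mozafari solves \emph{Maximum Inner Product Search} (MIPS) without preprocessing. Their main theorem says that its $K$ answers are $\epsilon$-optimal with probability at least $1-\delta$. We give a short analysis that picks one arm from each discarded batch and adds up one inequality per round. It needs neither conditioning on the surviving arms nor independence between arms. For unrestricted $K$ the theorem is false as stated, and we give a counterexample. We prove it for the unmodified algorithm whenever $K\le 60/\delta^3$, which includes MIPS itself ($K=1$). The same proof gives the guarantee for every $K$ once the algorithm's confidence parameter is set to $\min\{\delta,(60\delta/K)^{1/4}\}$.
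\end{abstract}

\section{Introduction}

In \emph{Maximum Inner Product Search} (MIPS), the input is a set $\mathcal S$ of $n$ vectors in $\mathbb R^N$ together with a query $q$, and one asks for
\[
v^*=\arg\max_{v\in\mathcal S}q^Tv,
\]
or more generally for the best $K$ vectors. Exhaustive search takes $nN$ multiplications. Liu, Wu and Mozafari~\cite{LWM} view each vector as a bandit arm and each multiplication as a pull. Their algorithm, \ME{}, works in rounds. It samples more coordinates of each remaining vector and then discards the vectors with the lowest averages. Their Theorem~1 states that the output is $\epsilon$-optimal with probability at least $1-\delta$. There are two reasons to look for another proof.

\ph{Motivation I: A Moving Benchmark}
The proof in~\cite{LWM} adapts the argument of Even-Dar, Mannor and Mansour~\cite{EMM}, which is the simplest earlier analysis of median elimination that we know. In each round it takes the $K$-th best surviving arm as a benchmark, divides the survivors into good and bad arms relative to it, and bounds the number of bad arms that overtake it. The survivors, the benchmark and the division are all random. Each estimate must therefore hold conditionally on the earlier rounds.

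\ph{Motivation II: Two Gaps}
In~\cite{EMM} this conditioning is harmless, because each round uses fresh samples. \ME{} keeps its old samples, and these are the samples that selected the survivors. The one-round lemma of~\cite[Lemma~2]{LWM} applies an unconditional tail bound to the survivors, which is not justified after the first round, even for $K=1$. For $K>1$ there is a second gap. A round can fail when \emph{any} of the best $K$ arms is underestimated, but the proof controls only the $K$-th. This gap cannot be closed: both the lemma and the theorem are false for large $K$.

\ph{Our Approach}
We follow the discarded arms. An arm discarded in round $l+1$ had, in round $l$, an empirical mean at least as high as that of every arm discarded in round $l$. Since samples are kept, few empirical means fall much from one round to the next, so each discarded batch contains an arm whose mean did not. These arms form a chain along which the empirical mean hardly decreases. We regard the true means as the empirical means of one extra round, so that the chain ends at the true mean of the worst returned arm. Table~\ref{tab} compares the two arguments.

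\begin{table}[t]
\centering
\caption{Ingredients of the two analyses.}\label{tab}
\smallskip
\begin{tabular}{|l|l|l|}
\hline
 & One-round argument~\cite{EMM,LWM} & Chain argument\\
\hline
Benchmark & random, changes each round & fixed\\
Good and bad arms & redefined each round & top $K$ and the rest\\
Tail bounds needed & conditional on earlier rounds & unconditional\\
Event that is counted & one arm overtakes another & one arm's mean falls\\
Reused samples & not accounted for & covered\\
\hline
\end{tabular}
\end{table}

\medskip
Our contributions are the following.
\begin{itemize}
\item We bound the failure probability of the unmodified algorithm by $\frac34\delta^2+\frac1{240}K\delta^4$, for every $K$. The proof consists of one tail bound, Markov's inequality and a telescoping sum.
\item This gives the theorem of~\cite{LWM}, with its original constants, for $K\le60/\delta^3$. For larger $K$ it gives the same guarantee after a change of one input parameter.
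\item We show that the theorem cannot hold without a restriction of $K$ to at most a polynomial in $1/\delta$, for each fixed $\epsilon$.
\end{itemize}

\section{Related Work}

\subsection{Bandit Methods for MIPS}
The setting, the algorithm and the sample-size function $m(u)$ below are due to~\cite{LWM}. Bruch~\cite[Section~8.3]{Bruch} gives a textbook account of the algorithm. The function $m(u)$ comes from Serfling's inequality~\cite{Serfling}, as sharpened by Bardenet and Maillard~\cite{BM}. This inequality concerns a single list of numbers. It is the outside result used in~\cite{LWM}, and it is the only one that we use. We apply it to a short sample regarded as a subsample of a longer one. That viewpoint is classical and underlies the reverse martingale in~\cite[Lemma~2.1]{BM}.

\subsection{Existing Analyses of Halving}
Median Elimination is due to Even-Dar, Mannor and Mansour~\cite{EMM}. We borrow from them the geometric error budget and the use of Markov's inequality to count misleading arms. Their scheme remains in use, for example in~\cite[Lemma~A.2]{YZZ}. Kalyanakrishnan and Stone~\cite{KS} extended it to the top $K$ arms. Their sample sizes contain a $\log K$ term that pays for a union bound over the best $K$ arms, and Kalyanakrishnan et al.~\cite{KTAS} proved a matching lower bound. Our correction for large $K$ restores that term and uses the same union bound.

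For a fixed budget, Sequential Halving was analyzed in~\cite{KKS,ZSSJ}. Versions that carry their estimates from round to round appear in~\cite{JT,HTG}, where the error of all arms is controlled simultaneously. Such control is not available here, since the number of pulls per arm in the first round of \ME{} stays bounded as $n$ grows. We are not aware of an earlier use of the chain of discarded arms, or of an earlier correction to~\cite{LWM}.

\section{Multi-Armed Bandit with Bounded Pulls (MAB-BP)}

There are $n$ arms. Arm $a$ holds a list of $N$ rewards in $[0,1]$, whose average $p_a$ is its \emph{true mean}. A pull draws a uniformly random unused entry of the list. For MIPS, the list of a vector $v$ consists of the products $v^{(j)}q^{(j)}$, assumed as in~\cite{LWM} to be normalized to $[0,1]$, so its true mean is $q^Tv/N$.

We use the standard device of drawing all randomness in advance: each list is shuffled uniformly, and pulls read it from the front. Let $M_a(t)$ be the average of the first $t$ entries of the shuffled list of arm $a$. It is defined whether or not the algorithm reads that far, and $M_a(N)=p_a$.

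Number the arms so that $p_1\ge\dots\ge p_n$. Fix $1\le K<n$ and put $T^*=\{1,\dots,K\}$; for $K=n$ there is nothing to select. A set $T$ of $K$ arms is \textbf{$\epsilon$-optimal} if $\min_{a\in T}p_a\ge p_K-\epsilon$. Throughout, $0<\epsilon,\delta<1$ and logarithms are natural.

\section{\ME{}: A Short Analysis}

All proofs are in Appendix~\ref{app}.

\subsection{A Concentration Inequality for Nested Samples}

For $1\le t<s$, let $\rho(t,s)=\min\left\{1-\frac{t-1}{s},\ \left(1-\frac ts\right)\left(1+\frac1t\right)\right\}$.

\begin{fact}[{Hoeffding--Serfling inequality~\cite[Theorem~2.4]{BM}}]\label{fact}
Let $\bar X$ be the average of $t$ draws without replacement from a list of $s>t$ numbers in $[0,1]$ with mean $\mu$. For $x>0$, each of $\PP[\bar X-\mu\ge x]$ and $\PP[\mu-\bar X\ge x]$ is at most $\exp(-2tx^2/\rho(t,s))$.
\end{fact}

The cited theorem states the upper tail, and replacing each entry $y$ by $1-y$ gives the lower tail. For $u>0$, \ME{} uses the sample-size function
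\[
m(u)=\frac{u+\min\{1,\,u/N\}}{1+u/N},
\]
which is nondecreasing and satisfies $0<m(u)\le N$.

\begin{lemma}\label{lem}
Fix an arm $a$ and integers $t,s$ with $m(u)\le t\le s\le N$. For $x>0$ and either choice of sign,
\[
\PP\big[\pm(M_a(t)-M_a(s))\ge x\big]\le e^{-2ux^2}.
\]
\end{lemma}

\subsection{The Algorithm and Its Guarantee}

Algorithm~\ref{alg} is Algorithm~1 of~\cite{LWM}, with the numbers of pulls rounded up to integers.

\begin{algorithm}[ht]
\caption{\ME{}$(K,\epsilon,\delta)$, from~\cite{LWM}}\label{alg}
\begin{algorithmic}[1]
\STATE $S_1=\{1,\dots,n\}$, \ $t_0=0$, \ $l=1$
\WHILE{$d_l:=|S_l|-K>0$}
\STATE $\epsilon_l=\dfrac\epsilon4\left(\dfrac34\right)^{l-1}$, \quad $\eta_l=\dfrac{\delta}{2^l}\cdot\dfrac{\lfloor d_l/2\rfloor+1}{2d_l}$, \quad $u_l=\dfrac{2}{\epsilon_l^2}\log\dfrac1{\eta_l}$, \quad $t_l=\lceil m(u_l)\rceil$
\STATE give each $a\in S_l$ another $t_l-t_{l-1}$ pulls, obtaining $\hat p^{\,l}_a=M_a(t_l)$
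\STATE let $D_l$ be the $\lceil d_l/2\rceil$ arms of $S_l$ with the lowest $\hat p^{\,l}_a$, with ties broken arbitrarily
\STATE $S_{l+1}=S_l\setminus D_l$, \ $l=l+1$
\ENDWHILE
\STATE \textbf{return} $S_l$
\end{algorithmic}
\end{algorithm}

Since $d_{l+1}=\lfloor d_l/2\rfloor=\lfloor(n-K)/2^l\rfloor$, the number of rounds $L$ and the numbers $|D_l|$, $\eta_l$, $t_l$ are deterministic. From $d_l/2<\lfloor d_l/2\rfloor+1\le d_l$ we get
\begin{equation}\label{eq:eta}
\delta\,2^{-l-2}<\eta_l\le\delta\,2^{-l-1}.
\end{equation}
In particular $u_l$ increases, so $1\le t_1\le\dots\le t_L\le N$ and the algorithm is well defined.

\begin{theorem}\label{thm}
For every $K$, the output of \ME{}$(K,\epsilon,\delta)$ fails to be $\epsilon$-optimal with probability at most
\[
\frac34\,\delta^2+\frac{K\delta^4}{240}.
\]
Consequently, an $\epsilon$-optimal set is returned with probability at least $1-\delta$
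\begin{itemize}
\item[(i)] by \ME{}$(K,\epsilon,\delta)$ itself, whenever $K\le60/\delta^3$;
\item[(ii)] by \ME{}$(K,\epsilon,\delta')$ with $\delta'=\min\{\delta,(60\delta/K)^{1/4}\}$, for every $K$.
\end{itemize}
\end{theorem}

Part (i) covers $K\le60$ for every $\delta$, and hence all the values $K=1,5,10$ mentioned in~\cite{LWM}. For $\delta=0.1$ it covers $K\le60{,}000$. The cost bounds of~\cite{LWM}, where $K$ is treated as a constant, are preserved in part (ii).

\begin{corollary}\label{cor}
The algorithm in Theorem~\ref{thm}(ii) pulls no arm more than $N$ times, and its total number of pulls is
$O\big((n+K\sqrt n)\,\epsilon^{-1}\sqrt{N\log(2K/\delta)}\big)$.
\end{corollary}

\begin{remark}
The proof requires each shuffle to be uniform, but allows any dependence between the shuffles of different arms. An implementation for MIPS may therefore use one random order of the coordinates for all vectors.
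\end{remark}

\section{An Adversarial Instance for Large $K$}

When $n=K+1$, the algorithm runs for one round, and its number of pulls per arm does not depend on $K$. If there are enough good arms, one of them will look worse than the single bad arm.

\begin{proposition}\label{prop}
Fix $\epsilon,\delta\in(0,1)$ and an integer $r>3/(1-\epsilon)$, and let $t=\lceil32\epsilon^{-2}\log(4/\delta)\rceil$. For every $K$ there is an instance with $K+1$ independently sampled arms on which \ME{}$(K,\epsilon,\delta)$ returns an $\epsilon$-optimal set with probability at most $\exp(-K/r^t)$.
\end{proposition}

This probability tends to $0$ as $K\to\infty$, so Theorem~1 of~\cite{LWM} is false for unrestricted $K$. The probability is already below $1/2$ at $K=r^t$, which for fixed $\epsilon$ and $r$ is bounded by a polynomial in $1/\delta$. Thus a polynomial restriction on $K$ is necessary in Theorem~\ref{thm}(i). For the same reason, $\delta'$ must decrease at least as fast as a power of $1/K$ in Theorem~\ref{thm}(ii).

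\section{Conclusion}

Following one arm from each discarded batch gives a short proof of the guarantee of \ME{} that accounts for the reuse of samples. The original statement holds for $K\le60/\delta^3$ and fails for sufficiently large $K$. It holds for all $K$ after an adjustment of the confidence parameter. We have not optimized the exponent $3$, and we do not determine the exact value of $K$ at which the unmodified algorithm loses its guarantee.

\appendix
\section{Detailed Proofs}\label{app}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem}}]
The case $t=s$ is trivial, so let $t<s$. Given the set of entries in the first $s$ places of the shuffle, the first $t$ of them are a sample without replacement from a list with mean $M_a(s)$. By Fact~\ref{fact}, and since $\rho(t,s)\le\rho(t,N)$, it suffices to check that $t\ge u\rho(t,N)$. The hypothesis $t\ge m(u)$ rearranges to
\[
t\ge u\Big(1-\frac{t-1}N\Big)\qquad\text{or}\qquad t-1\ge u\Big(1-\frac tN\Big).
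\]
In the first case we are done. In the second, multiply by $1+1/t$ and use $(t-1)(1+1/t)\le t$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm}}]
Let $w$ be the returned arm with the largest index, so that $p_w$ is the lowest returned true mean. Add an extra round by setting
\[
\hat p^{\,L+1}_a=M_a(N)=p_a,\qquad D_{L+1}=\{w\},\qquad \epsilon_{L+1}=\tfrac34\epsilon_L.
\]
For $l\le L$ we write $\hat p^{\,l}_a=M_a(t_l)$ for every arm, discarded or not. Say that $a$ \emph{slips after round $l$} if $\hat p^{\,l+1}_a<\hat p^{\,l}_a-\epsilon_{l+1}$. Consider the following conditions, for $1\le l\le L$:
\begin{itemize}
\item[$(A_l)$] every $a\in T^*$ has $\hat p^{\,l}_a\ge p_a-\epsilon_l$;
\item[$(B_l)$] fewer than $|D_{l+1}|$ of the $n-K$ arms outside $T^*$ slip after round $l$.
\end{itemize}

\emph{The conditions imply success.}
If no arm of $T^*$ is discarded, the output is $T^*$. Otherwise $w\notin T^*$. Let $j\le L$ be the last round that discards an arm of $T^*$, and let $a_j$ be such an arm. For $j\le l\le L$ the set $D_{l+1}$ lies outside $T^*$, so by $(B_l)$ it contains an arm $a_{l+1}$ that does not slip after round $l$. Round $l$ kept $a_{l+1}$ and discarded $a_l$, so
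\[
\hat p^{\,l+1}_{a_{l+1}}\ \ge\ \hat p^{\,l}_{a_{l+1}}-\epsilon_{l+1}\ \ge\ \hat p^{\,l}_{a_l}-\epsilon_{l+1}.
\]
Add these inequalities. Since $a_{L+1}=w$ and $\sum_{l\ge1}\frac\epsilon4(\frac34)^{l-1}=\epsilon$, condition $(A_j)$ gives
\[
p_w\ \ge\ \hat p^{\,j}_{a_j}-\sum_{l=j+1}^{L+1}\epsilon_l\ \ge\ p_K-\sum_{l=j}^{L+1}\epsilon_l\ >\ p_K-\epsilon.
\]

\emph{The conditions rarely fail.}
Apply Lemma~\ref{lem} with $u=u_l$ and $t=t_l$. Taking $s=N$ and $x=\epsilon_l$ shows that $(A_l)$ fails with probability at most $K\eta_l^4$. Taking $s=t_{l+1}$ (or $s=N$ if $l=L$) and $x=\frac34\epsilon_l$ shows that a fixed arm slips after round $l$ with probability at most $\eta_l^{9/4}\le\eta_l^2$. The deterministic number $|D_{l+1}|$ is at least $1$ and at least $d_{l+1}/2$, so
\[
n-K<2^l(d_{l+1}+1)\le3\cdot2^l\,|D_{l+1}|.
\]
By Markov's inequality, $(B_l)$ fails with probability at most $(n-K)\eta_l^2/|D_{l+1}|\le3\cdot2^l\eta_l^2$. By~\eqref{eq:eta}, the probability that any condition fails is at most
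\[
\sum_{l\ge1}\left(\frac{3\cdot2^l\,\delta^2}{4^{l+1}}+\frac{K\delta^4}{16^{l+1}}\right)=\frac34\,\delta^2+\frac{K\delta^4}{240}.
\]
With $\delta'$ in place of $\delta$, this bound is at most $\frac34\delta+\frac14\delta=\delta$, which proves (ii). If $K\le60/\delta^3$ then $\delta'=\delta$, which proves (i).
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
No arm is pulled more than $t_L\le N$ times. We have $m(u)\le1+Nu/(N+u)\le1+\frac12\sqrt{Nu}$. Since $\delta'\ge\delta/K$, inequality~\eqref{eq:eta} applied to $\delta'$ gives $\log(1/\eta_l)\le(l+2)\log(2K/\delta)$. Writing $B=\epsilon^{-1}\sqrt{N\log(2K/\delta)}$, we obtain
\[
t_l=O\big((4/3)^l\sqrt l\,B\big)=O(2^{l/2}B).
\]
As $|D_l|\le2^{1-l}n$ and $2^L\le2n$, the total number of pulls is $\sum_{l=1}^L|D_l|\,t_l+Kt_L=O\big((n+K\sqrt n)B\big)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop}}]
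Let $N=rt$. Each of the arms $1,\dots,K$ has $2t$ rewards equal to $0$ and the rest equal to $1$. All rewards of arm $K+1$ equal $1/r$. Then $p_K-p_{K+1}=1-3/r>\epsilon$, so the algorithm succeeds only if it discards arm $K+1$.

There is one round, with $d_1=1$, $\eta_1=\delta/4$ and $u_1=32\epsilon^{-2}\log(4/\delta)$. Since $m(u)\le u$ for $u\ge1$, we have $t_1\le t$. Before each pull of an arm $a\le K$, at least $t$ zeros remain among at most $rt$ unused entries. Hence $\hat p^{\,1}_a=0$ with probability at least $r^{-t}$. If this happens for any $a\le K$, then arm $K+1$, whose empirical mean is $1/r$, is not discarded. By independence, the probability of success is at most $(1-r^{-t})^K\le\exp(-K/r^t)$.

If distinct true means are required, as in the notation of~\cite{LWM}, lower the nonzero rewards of the arms $1,\dots,K$ by distinct, sufficiently small amounts. The argument is unchanged.
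\end{proof}

\end{document}
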